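# A reflection proof of convergence for Delaunay-based optimization of time averages with a target value

Claude

*Autonomous unpublished manuscript*

**The Adaptive-K α-DOGS algorithm of Beyhaghi, Alimo, Zhao and Bewley searches a box for parameters at which an infinite time average meets a target value. Their convergence theorem states that, in a nonterminating run, the objective at the candidate points has limit superior at most the target. It assumes an achievable target, uniform Lipschitz and Hessian bounds on the objective and the regressions, and measurement errors bounded by a multiple of an uncertainty that vanishes uniformly with sampling. We give a short, self-contained proof under the same assumptions. The main step reflects the nearest grid point through the minimizer of the search function, and replaces the earlier analysis by optimality conditions and active constraints. A variant shows that, for each ε > 0, only finitely many iterations sample points whose value exceeds the target by more than ε.**

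## I. Introduction

This work concerns the convergence of a derivative-free method for objective functions of the form

$$f(x)=\lim_{N\to\infty}f_N(x),\qquad x\in L=\{x\in\mathbb R^n \mid a\le x\le b\},\quad a<b, \tag{1}$$

where $f_N(x)$ is the average of $N$ samples of a stationary ergodic process with parameters $x$. Samples are expensive, and the aim is to bring $f$ down to a prescribed target $f_0$.

Delaunay-based optimization was introduced for exact function values in [1], coordinated with Cartesian grids in [2], and extended to time averages, under the name α-DOGS, in [3]. Beyhaghi, Alimo, Zhao and Bewley [4] adapted α-DOGS to a known target. Their convergence result, Theorem II.4 of [4], is the subject of this paper. We know of no earlier proof other than theirs.

The difficult part is to show that the grid is refined only at points that nearly meet the target. For this, [4] converts the search function into a penalized function and invokes Lemma 3 of [3], which comes from [2]. That lemma rests on the Karush–Kuhn–Tucker conditions and a comparison of active constraints. Since the penalized function is only piecewise smooth, its minimizer must also be transferred to a smooth local model, which [3] does by citing a further lemma of [1].

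We replace this chain by one observation. The algorithm minimizes a ratio $(p-f_0)/e$, where $p$ is a regression and $e$ vanishes at the datapoints. When the grid is refined, the minimizer $x$ is close to a datapoint $q$. Moving from $x$ to $2x-q$ at least doubles the denominator, up to a small error, and hardly changes the numerator. So $x$ can be a minimizer only if $p(x)$ is at most slightly above $f_0$. This step takes no derivatives and treats interior and boundary points alike. The remaining steps are shortened versions of arguments in [3, 4], and are proved in full.

Section II states the algorithm and proves the theorem under the five assumptions of [4]. Section III, which is not needed for that proof, extends the conclusion to all sampled points. Section IV concludes.

## II. α-DOGS with a Target Value

### A. Algorithm

The algorithm maintains a finite set $S\subset L$ that contains the vertices of $L$. Each $z\in S$ has an averaging length $N_z$, a measurement $y(z)=f_{N_z}(z)$, and an uncertainty $\sigma(z)=\sigma_{N_z}(z)>0$. A *regression* is a function $p:L\to\mathbb R$ such that, for a fixed constant $\beta$,

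$$|p(z)-y(z)|\le\beta\,\sigma(z),\qquad z\in S. \tag{2}$$

**Definition II.1.** Let $\{\Delta_i\}$ be a Delaunay triangulation of $S$, that is, a triangulation of $L$ with vertex set $S$ in which no open circumball contains a point of $S$. Let $Z_i$ and $r_i$ be the circumcenter and circumradius of $\Delta_i$. The *uncertainty function* $e$ is given by

$$e_i(x)=r_i^2-\|x-Z_i\|^2\quad(x\in\mathbb R^n),\qquad e=e_i\ \text{ on }\Delta_i.$$

Each difference $e_j-e_i$ is affine and vanishes at the common vertices, so the pieces agree on common faces. The function $e$ is nonnegative and vanishes exactly on $S$. The Delaunay condition says that $e_i\le0$ on $S$ for every $i$.

**Definition II.2.** At points where $p\ge f_0$, the *continuous* and *discrete search functions* are

$$s_c(x)=\frac{p(x)-f_0}{e(x)}\quad(x\in L),\qquad s_d(z)=\frac{\min\{p(z),\,2y(z)-p(z)\}-f_0}{\sigma(z)}\quad(z\in S). \tag{3}$$

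A quotient with zero denominator is read as $+\infty$. At points where $p<f_0$, both functions equal $p-f_0$.

**Definition II.3.** The *grid of level* $\ell$ consists of the points whose $j$th coordinate, for each $j$, is $a_j+m_j(b_j-a_j)/2^\ell$ with $m_j\in\{0,\dots,2^\ell\}$. A *quantizer* of $x\in L$ is a nearest grid point. Its distance from $x$ is at most $\delta_\ell=\|b-a\|/2^{\ell+1}$.

> **Algorithm 1 (Adaptive-K α-DOGS [4]).** Fix positive integers $N_0,N_1$. Start at level $\ell=\ell_0$ with a set $S=S_0$ of grid points that includes the vertices of $L$, each measured with length $N_0$. Iteration $k=1,2,\dots$ computes a regression $p=p^k$ and performs the first applicable step.
>
> 1. If some $z\in S$ has $p(z)-f_0\le\sigma(z)$, call one such point $w_k$ and increase its averaging length by $N_1$.
> 2. Otherwise, let $x_k$ minimize $s_c$ on $L$ and let $w_k$ minimize $s_d$ on $S$. If $s_d(w_k)<s_c(x_k)$, increase the averaging length of $w_k$ by $N_1$.
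> 3. Otherwise, let $q_k$ be a quantizer of $x_k$ at level $\ell$. If $q_k\notin S$, add it to $S$ with length $N_0$.
> 4. Otherwise, increase $\ell$ by one.

An iteration is *improving* in Steps 1 and 2, *identifying* in Step 3, and *refining* in Step 4. The symbols $S,\ell,N_z,y,\sigma,e$ refer to the state at the start of the iteration under discussion. As the theorem concerns $k\to\infty$, the stopping test is omitted.

The *candidate point* $\eta_0$ is a point of $S_0$ with the least measurement. For $k\ge1$:

- a refining iteration sets $\eta_k=q_k$;
- an improving iteration with $N_{w_k}=\max_{z\in S}N_z$ sets $\eta_k=w_k$;
- every other iteration keeps $\eta_k=\eta_{k-1}$.

Iterations of the first two kinds are called *updates*.

**Remark 1.** Step 1 counts as improving, as in Section III of [4]. Other readings of the candidate rule are covered in Remark 3.

### B. Convergence analysis

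The hypotheses are those of [4].

1. The functions $f$ and $p^k$ are twice differentiable on $L$, with Hessians between $-2\hat KI$ and $2\hat KI$.
2. The functions $f$ and $p^k$ have Lipschitz constant $\hat L$.
3. Every measurement satisfies $|f_N(x)-f(x)|\le\gamma\,\sigma_N(x)$, for a fixed $\gamma$.
4. The uncertainties satisfy $0<\sigma_N(x)\le E(N)$, where $E(N)$ decreases to $0$.
5. Some $x^*\in L$ has $f(x^*)\le f_0$.

Subtracting $f_0$ from the objective, the measurements and the regressions, **we take $f_0=0$ in all proofs**. Put

$$c=\beta+\gamma,\qquad C=\max\{1,\,3\hat K,\,2\gamma\}.$$

**Lemma II.1.** *At every iteration that gets past Step 1, $\min\{s_c(x_k),s_d(w_k)\}\le C$.*

*Proof.* Suppose that $s_c>C$ on $L$ and $s_d>C$ on $S$. Being positive, both functions are given by (3). Hence $p\ge Ce$ on $L$, and

$$2f-p\ \ge\ 2y-p-2\gamma\sigma\ >\ 0\quad\text{on }S.$$

On each simplex, $g=2f-p+Ce$ is positive at the vertices. It is also concave there, since its Hessian is at most $(6\hat K-2C)I$. Therefore $2f\ge g>0$ throughout $L$, contrary to Assumption 5. □

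**Lemma II.2 (Reflection).** *Let $q$ be a quantizer of $x\in L$, and suppose that $q\in S$. Then $x'=2x-q$ lies in $L$, and*

$$e(x')\ \ge\ 2e(x)-2\|x-q\|^2 .$$

*Proof.* Each $q_j$ is a nearest grid value to $x_j$, and $a_j,b_j$ are grid values. Thus

$$|x_j-q_j|\le\min\{x_j-a_j,\ b_j-x_j\}, \tag{4}$$

which gives $x'\in L$. Let $\Delta_i$ contain $x$. On each simplex, $e-e_i$ is affine and is nonnegative at the vertices, so $e\ge e_i$ on $L$. By the parallelogram law and $e_i(q)\le0$,

$$e(x')\ \ge\ e_i(x')\ =\ 2e_i(x)-e_i(q)-2\|x-q\|^2\ \ge\ 2e(x)-2\|x-q\|^2.\qquad\square$$

**Theorem II.3** (Theorem II.4 of [4]). *Under Assumptions 1–5, every nonterminating run of Algorithm 1 satisfies*

$$\limsup_{k\to\infty}f(\eta_k)\le f_0 .$$

*Proof.* *Refining iterations.* Write $x=x_k$, $q=q_k\in S$, $x'=2x-q$ and $\delta=\delta_\ell$. If $p(x)>0$, then $R=s_c(x)$ lies in $(0,C]$ by Lemma II.1. Since $x$ minimizes $s_c$, we have $p\ge Re$ on $L$, with equality at $x$. Lemma II.2 then gives

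$$p(x)+\hat L\delta\ \ge\ p(x')\ \ge\ R\,e(x')\ \ge\ 2p(x)-2C\delta^2. \tag{5}$$

So $p(x)\le\hat L\delta+2C\delta^2$, and this also holds if $p(x)\le0$. Step 1 did not apply, so $\sigma(q)<p(q)$. By (2) and Assumptions 2 and 3,

$$f(q)\ \le\ p(q)+c\,\sigma(q)\ \le\ (1+c)\,p(q)\ \le\ 2(1+c)\,(\hat L\delta+C\delta^2). \tag{6}$$

*Improving iterations.* At $w_k$ we have $\min\{p,2y-p\}\le C\sigma$. In Step 1 this follows from $p\le\sigma$, and in Step 2 from Lemma II.1. The left side equals $y-|y-p|$, which is at least $f-c\sigma$. Hence

$$f(w_k)\ \le\ (C+c)\,E(N_{w_k}). \tag{7}$$

*Passage to the limit.* All averaging lengths have the form $N_0+mN_1$, so the updates are exactly the iterations that raise $\ell$ or $\max_zN_z$. If there were finitely many updates, $S$ would stay in one finite grid and $\ell+\sum_zN_z$ would be bounded. Every iteration increases this integer, so there are infinitely many updates.

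The $j$th refining update has $\ell=\ell_0+j-1$, and the $j$th improving update has $N_{w_k}=N_0+(j-1)N_1$. Given $\varepsilon>0$, (6) and (7) therefore show that only finitely many updates select a point with $f>\varepsilon$. From the first update after these, $f(\eta_k)\le\varepsilon$ for all $k$. □

**Remark 2.** Lemma II.1 is essentially Lemma II.1 of [4], and the use of convexity with $2f-p$ comes from Lemma 4 of [3]. Arguing by contradiction removes the affine interpolant of [3] and the case analysis at $x^*$ in [4]. The inequality $e\ge e_i$ appears in [1], and is a form of the classical lifting of Delaunay triangulations to a paraboloid [5]. Estimate (7) and the passage to the limit follow [4]. Cancelling a linear term by a symmetric difference is a standard device. To our knowledge, its use in Lemma II.2 and (5) is new for these algorithms.

## III. Extension to All Sampled Points

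The experiments in [4] suggest that the sampling effort concentrates near the solution. Shortening the reflection and applying a standard compactness argument gives a precise statement of this kind. Let $z_k=w_k$ at improving iterations, and $z_k=q_k$ at all others.

**Theorem III.1.** *Under Assumptions 1–5, in every nonterminating run of Algorithm 1 and for every $\varepsilon>0$, only finitely many $k$ satisfy $f(z_k)>f_0+\varepsilon$.*

*Proof.* Consider a non-improving iteration, and let $\Delta_i$ contain $x=x_k$. Suppose that $z\in S$ lies on every facet of $L$ that contains $x$, and put $d=\|x-z\|$. Then $x'=x+t(x-z)$ lies in $L$ for some $t\in(0,1]$, and

$$e(x')\ \ge\ e_i(x')\ =\ (1+t)e_i(x)-t\,e_i(z)-t(1+t)d^2\ \ge\ (1+t)e(x)-2td^2.$$

If $p(x)>0$, the argument for (5) gives $p(x)+\hat Ltd\ge(1+t)p(x)-2Ctd^2$. So $p(x)\le\hat Ld+2Cd^2$ in all cases, and as in (6),

$$f(z)\le2(1+c)(\hat Ld+Cd^2). \tag{8}$$

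Suppose that $f(q_k)>\varepsilon$ at infinitely many non-improving iterations. Pass to a subsequence $k_1<k_2<\cdots$ of them along which the points $q_k$ converge and all lie on the same set of facets. Each level admits only finitely many non-improving iterations, so $\|x_{k_j}-q_{k_j}\|\to0$.

By (4), which holds for any quantizer, $q_{k_j}$ lies on every facet containing $x_{k_j}$. Hence so does $q_{k_{j-1}}$, which belongs to $S$ at iteration $k_j$. Applying (8) with $z=q_{k_{j-1}}$, we have $d\to0$ while $f(z)>\varepsilon$, a contradiction.

Thus only finitely many non-improving iterations have $f(z_k)>\varepsilon$. In particular, only finitely many points with $f>\varepsilon$ ever enter $S$. By (7), each of them is improved only finitely often. □

**Remark 3.** Theorem III.1 gives the conclusion of Theorem II.3 for any rule that sets $\eta_k=z_k$ infinitely often and otherwise keeps the previous candidate. For instance, the averaging lengths may be compared after the increment instead of before it. One passage of [4] instead calls $x_k$ or $w_k$ the candidate at each iteration. That reading is covered too, since $f(x_k)\le f(q_k)+\hat L\delta_\ell$ and each level admits only finitely many non-improving iterations.

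## IV. Conclusion

The convergence theorem of [4] follows from concavity on a simplex, one reflection, and a count of the updates. Curvature enters only in Lemma II.1, through the one-sided bound $\nabla^2(2f-p^k)\le6\hat KI$. Under the same assumptions as the theorem, only finitely many samples are spent at points more than a fixed margin above the target.

As in [4], the results apply to runs in which the error bound of Assumption 3 holds for every measurement. They concern sampling error only. The algorithm α-DOGSX, proposed in [4] to handle discretization error, is not analyzed here.

## References

[1] Beyhaghi, P., Cavaglieri, D., and Bewley, T., "Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints," *Journal of Global Optimization*, Vol. 66, No. 3, 2016, pp. 331–382.

[2] Beyhaghi, P., and Bewley, T., "Implementation of Cartesian grids to accelerate Delaunay-based derivative-free optimization," *Journal of Global Optimization*, Vol. 69, No. 4, 2017, pp. 927–949.

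[3] Beyhaghi, P., Alimo, R., and Bewley, T., "A derivative-free optimization algorithm for the efficient minimization of functions obtained via statistical averaging," arXiv:1910.12393, 2019.

[4] Beyhaghi, P., Alimo, R., Zhao, M., and Bewley, T. R., "A Delaunay-based method for optimizing infinite time averages of numerical discretizations of ergodic systems," *AIAA Scitech 2020 Forum*, 2020, doi:10.2514/6.2020-0903.

[5] Edelsbrunner, H., and Seidel, R., "Voronoi diagrams and arrangements," *Discrete & Computational Geometry*, Vol. 1, 1986, pp. 25–44.
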